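# Linear Equilibria of Dynamic LQG Games with Dependent Types Can Require Exponentially Many Kalman Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamic linear quadratic Gaussian (LQG) game of Heydaribeni and Anastasopoulos, in which players privately observe noisy copies of a static state and act in public. In a linear perfect Bayesian equilibrium (PBE), each action is affine in the player's estimate, with coefficients that may depend on past actions. Beliefs follow the Kalman formulas, with a pseudo-inverse when a gain is singular. We show that the covariance matrices of such an equilibrium cannot always be fixed off-line. For every horizon $T\ge3$ we construct a five-player game, with two-dimensional state and actions, that has a linear PBE. In every linear PBE of this game, the posterior covariance of four of the players has at least $2^{t-2}$ possible values at time $t\ge2$. The bound is attained, and it survives any finite additive relaxation of sequential rationality. The same game has no linear PBE that depends only on the public summary proposed for this model, while one additional public bit per period suffices.

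## I. Introduction

In LQG control with a single controller, the covariance matrices of the Kalman filter do not depend on the data. One matrix per period can be computed before the system is run [1].

Much of the work on LQG games with asymmetric information keeps this property. In [2], common beliefs do not depend on the strategies. In [3], actions signal independent private types, and the covariances are coupled to the equilibrium gains through a fixed point equation. The models of [4], [5] allow dependent information about a moving state, and their filters have deterministic coefficients.

Heydaribeni and Anastasopoulos [6] study a static state $V$ with conditionally independent private signals. They show that a player's estimate of the others' estimates is a public affine function of her own. They then characterize linear equilibria by a backward/forward algorithm on a public summary $(\Sigma_t,E_t,f_t)$, and state that the covariance matrices cannot be evaluated off-line. This is because their algorithm allows the gains to depend on realized actions. They give no game in which the gains must do so. Their later paper [7] notes that the covariances can be computed off-line once the gain matrices are known, and attributes the on-line dependence to $f_t$.

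In this paper, we ask whether on-line covariances can be eliminated by a good choice of equilibrium. The vector $f_t$ is no obstacle, since it is a linear image of the public estimate of $V$ (Lemma 1). Nevertheless, we construct games in which every linear PBE uses exponentially many covariance matrices. This rules out both an off-line recursion and a precomputed table of subexponential size. The state has dimension two, the smallest for which this can happen with a fixed number of players.

The construction works as follows. A *signaler* has a small incentive to distort the public estimate, which leaves her two possible equilibrium gains in each period but the last. A *gambler* can earn an unbounded reward by misleading the public if she knows which gain comes next. Hence both gains must remain possible after every history. A *recorder* discloses a projection of her information whose direction depends on the signaler's gain. The precision that she has not disclosed then encodes the whole sequence of gains.

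The main difficulty is that the choice between continuation equilibria could itself reward and punish players, and so sustain other behavior. We design the rewards so that these incentives are too weak for players with extreme estimates.

Some ingredients have precedents. Public randomization and cheap talk restore existence in continuous games [8], [9]. Our players generate their own randomness by a jointly controlled lottery, an idea from [10]. Finite games without equilibria based on common beliefs appear in [11]. We know of no earlier lower bound on the number of covariance matrices in an equilibrium.

Section II gives the model and Section III the solution concept. Section IV states the theorem and proves its negative parts. Section V constructs the equilibrium, and Section VI concludes.

### A. Notation

Time is indexed by subscripts and players by superscripts. The coordinates of $y\in\mathbb R^2$ are $y(1),y(2)$, and $e_1,e_2$ is the standard basis. We write $A'$ for the transpose, $A^+$ for the Moore–Penrose inverse and $|\cdot|$ for the Euclidean norm.

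## II. Model

We use the model of [6]. There are $N$ players and $T$ periods, and the state is $V\sim N(0,\Sigma)$. At time $t$, player $i$ privately observes $x^i_t=v+w^i_t$. The noises $W^i_t\sim N(0,Q^i)$ are independent of each other and of $V$. She then takes a public action $a^i_t$ and earns $R^i(v,a_t)$, where $R^i$ is a time-invariant quadratic form. Rewards are not observed during play. Her history is $h^i_t=(x^i_{1:t},a_{1:t-1})$, and she maximizes her expected total reward.

For $T\ge3$ and $p>0$, we define a game $\mathcal G(T,p)$ with state and actions in $\mathbb R^2$ and

$$\Sigma=I/p,\qquad Q^i=I,\qquad \gamma=\frac1{100T},\qquad M=\frac{200}{\gamma}.$$

The players are an observer $\mathrm o$, a signaler $\mathrm s$, a forecaster $\mathrm f$, a recorder $\mathrm r$ and a gambler $\mathrm g$. With $d=a^{\mathrm o}-v$ and $c=p\,(a^{\mathrm f}(1)-a^{\mathrm s}(1))$, the rewards are

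$$
\begin{aligned}
R^{\mathrm o}&=-|a^{\mathrm o}-v|^2,\\
R^{\mathrm f}&=-|a^{\mathrm f}-a^{\mathrm s}|^2,\\
R^{\mathrm r}&=-\big|a^{\mathrm r}-\big(v(2)+2p\,a^{\mathrm s}(1)\big)e_1\big|^2,\\
R^{\mathrm s}&=-|a^{\mathrm s}-v|^2+|a^{\mathrm f}-v|^2-2\gamma\,v(1)d(1)-M|d|^2,\\
R^{\mathrm g}&=-|a^{\mathrm g}-v|^2+\big(1-\tfrac{\gamma^2}4\big)|d|^2+\gamma\big[c\,(d(1)-c)-(c-d(2))^2\big].
\end{aligned}\tag{1}
$$

Each reward depends on the player's own action only through its squared distance to a *target*. In particular, it is strictly concave in that action. We call $\mathrm o,\mathrm f,\mathrm r$ the *trackers*, since their rewards have no other term.

## III. Solution Concept

A *linear profile* prescribes

$$a^i_t=L^i_t\hat v^i_t+m^i_t,$$

where $\hat v^i_t$ is player $i$'s estimate of $V$ given $h^i_t$. The gains $L^i_t$ and intercepts $m^i_t$ are arbitrary Borel functions of the public history $a_{1:t-1}$.

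At every history, each player forms her belief by Gaussian conditioning, assuming that the others have followed the profile. An action outside $m^j_t+\operatorname{range}L^j_t$ is treated in this update as its orthogonal projection on that set. This is the Kalman update with a pseudo-inverse. The convention is part of our definition, and it matters only when a gain lacks full row rank.

For $0\le\varepsilon<\infty$, the profile is a *linear $\varepsilon$-PBE* if no player, at any history $h^i_t$, can raise her expected remaining reward by more than $\varepsilon$. Deviations may be nonlinear and are required only to have finite second moments. A *linear PBE* is the case $\varepsilon=0$.

At a given public history, every vector equals $\hat v^i_t$ for some value of the latest signal. We call this vector the player's *type*.

Let $\bar v_t$ be the estimate of $V$ given $a_{1:t}$. A linear profile is *structured* if $(L_t,m_t)$ depends on the history only through the past gains and $\bar v_{t-1}$. We will see that this class contains every linear profile based on the summary of [6].

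## IV. Linear PBE

**Theorem 1.** *For every $T\ge3$ and all sufficiently large $p$, the game $\mathcal G(T,p)$ has the following properties.*

*(a) Consider any linear $\varepsilon$-PBE with $\varepsilon<\infty$, any player $i\ne\mathrm r$ and any $2\le t\le T$. Then $\operatorname{Cov}(V\mid h^i_t)$ lies with positive probability in each of $2^{t-2}$ pairwise disjoint sets.*

*(b) There is no structured linear PBE.*

*(c) There is a linear PBE in which each covariance in (a) takes exactly $2^{t-2}$ values. Its coefficients at time $t$ depend only on the past gains, $\bar v_{t-1}$, and one bit computed from the public history.*

The threshold on $p$ does not depend on $\varepsilon$. We prove (a) and (b) in this section and (c) in Section V.

### A. State Evolution

We first write the filter of [6] in information form, for a general game. Let $P_0=\Sigma^{-1}$, $D^j_0=0$ and $\bar v_0=0$. Along a public history, define

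$$\bar D^j_t=D^j_{t-1}+(Q^j)^{-1},\quad K^j_t=P_{t-1}+\bar D^j_t,\quad \Lambda^j_t=(K^j_t)^{-1}\bar D^j_t,\quad \Omega^j_t=\Lambda^j_t(K^j_t)^{-1}.$$

Omitting the indices $j,t$, put

$$\Xi=\Omega L'(L\Omega L')^+,\quad \Pi=\Xi L,\quad G=K\Pi\Lambda,\quad \nu=K\Xi\,(a-L\bar v_{t-1}-m).$$

The updates are

$$D^j_t=\bar D^j_t-G^j_t,\qquad P_t=P_{t-1}+\sum_jG^j_t,\qquad \bar v_t=\bar v_{t-1}+P_t^{-1}\sum_j\nu^j_t.\tag{2}$$

Here $P_t$ is the public precision, and $D^j_t$ is the precision that player $j$ has not disclosed. The matrix $\Pi$ is a projection, orthogonal for the inner product $\Omega^{-1}$, and $L\Pi=L$. If $L^j_t$ is invertible, then $\Pi^j_t=I$ and $D^j_t=0$.

**Lemma 1.** *At $h^i_t$, player $i$ believes that $V\sim N(\hat v^i_t,(K^i_t)^{-1})$. Given $V$, she believes that the other players' estimates are independent, with*

$$\hat V^j_t\sim N\big(\bar v_{t-1}+\Lambda^j_t(V-\bar v_{t-1}),\ \Omega^j_t\big).\tag{3}$$

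*Her estimate $z^i_t$ after observing $a_t$ satisfies*

$$(P_t+D^i_t)(z^i_t-\bar v_{t-1})=K^i_t(\hat v^i_t-\bar v_{t-1})+\sum_{j\ne i}\nu^j_t.\tag{4}$$

*Proof.* Let $S^j_t=(Q^j)^{-1}\sum_{\tau\le t}x^j_\tau$. We show by induction that there are public vectors $\phi^j_t$, with $\sum_j\phi^j_t=P_t\bar v_t$, such that the following hold for players assumed to follow the profile.

- Given $V=v$ and $a_{1:t}$, the $S^j_t$ are independent with laws $N(\phi^j_t+D^j_tv,\,D^j_t)$.
- The actions of $j$ contribute the factor $\exp\big(v'\phi^j_t-\frac12v'(t(Q^j)^{-1}-D^j_t)v\big)$ to the likelihood of $v$.

Both hold at $t=0$ with $\phi^j_0=0$. Assume them at $t-1$. Then $\xi=S^j_t-\phi^j_{t-1}$ has conditional law $N(\bar D^j_tv,\bar D^j_t)$. Multiplying the prior, the likelihood of $j$'s signals and the other players' factors shows that her precision is $K^j_t$ and that

$$K^j_t\hat v^j_t=P_{t-1}\bar v_{t-1}+\xi.$$

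This gives (3).

Her action reveals $U'\xi$, where $U=K^{-1}L'$, and we have $G=\bar DU(U'\bar DU)^+U'\bar D$. Gaussian conditioning on $U'\xi$, separately for each player, gives both claims at time $t$ with

$$\phi^j_t=\phi^j_{t-1}+\nu^j_t+G^j_t\bar v_{t-1}.$$

Finally, multiplying player $i$'s belief by the new factors of the others gives (4). ∎

The matrices $\Sigma^i_t,E^i_t$ of [6] are functions of the past gains. By (3), their vector $f^i_t$ stacks the vectors $(I-\Lambda^j_t)\bar v_{t-1}$ for $j\ne i$. Linear profiles based on their summary are therefore structured in our sense.

It also follows from (2) that

$$K^i_t=\Sigma^{-1}+(Q^i)^{-1}+(t-1)\sum_j(Q^j)^{-1}-\sum_{j\ne i}D^j_{t-1}.\tag{5}$$

For a scalar state, $D^j$ either resets to zero or increases by $(Q^j)^{-1}$ in each period. Then $K^i_t$ takes at most $t^{N-1}$ values, so the dimension of the state in Theorem 1(a) cannot be reduced.

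### B. The Game from Player $i$'s Perspective

We now fix $T$ and work in $\mathcal G(T,p)$. We write $o(1)$ for a quantity bounded by a function of $(T,p)$ alone that tends to zero as $p\to\infty$. Constants in $O(\cdot)$ may depend on $T,p,\varepsilon$, but not on the history.

Since $I\preceq\bar D^j_t\preceq TI$ and $0\preceq G^j_t\preceq\bar D^j_t$, every linear profile satisfies

$$P_t/p=I+o(1),\quad K^j_t/p=I+o(1),\quad \Lambda^j_t=o(1),\quad \|\Pi^j_t\|,\ \|I-\Pi^j_t\|\le\sqrt T+o(1).\tag{6}$$

Say that player $i$ *reports* $y$ if she plays $L^i_ty+m^i_t+q$, with $q$ orthogonal to the range of $L^i_t$. In that case $\nu^i_t=K^i_t\Pi^i_t(y-\bar v_{t-1})$. Call $\delta=\bar v_t-z^i_t$ the resulting *bias*. If her type is $z$ and her gain is invertible, (2) and (4) give

$$\delta=P_t^{-1}K^i_t(y-z).\tag{7}$$

Thus one period of conforming play with an invertible gain removes any earlier bias.

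For an arbitrary gain, fix the public history and let type $nz$ report $ny$. Under her belief, the covariances of $z^i_t$ and $\delta$ do not depend on $n$. Hence, in mean square as $n\to\infty$,

$$\frac{z^i_t}n\to z,\qquad \frac\delta n\to P_t^{-1}\Big(K^i_t\Pi^i_ty+\sum_{j\ne i}G^j_tz\Big)-z=\Pi^i_ty-z+o(1)(|y|+|z|).\tag{8}$$

Next we describe the gains that can occur. Put

$$\beta_t=(T-t)\gamma\le0.01,\qquad \ell^\pm_t=\tfrac12\pm\sqrt{\tfrac14-\beta_t}.$$

For $k\in\mathbb R^2$ near $\beta_te_1$, consider the equation

$$L'(L-I)=-ke_1'.\tag{9}$$

An invertible solution has $Le_2=e_2$. Solving for its first column shows that it is one of the two matrices

$$L(\sigma,k)=\begin{pmatrix}\frac12+\sigma\sqrt{\frac14-k(1)-k(2)^2}&0\\-k(2)&1\end{pmatrix},\qquad\sigma\in\{+,-\}.$$

Both matrices solve (9). Call period $t$ *regular* if the following hold at every public history $a_{1:t-1}$.

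1. $L^{\mathrm s}_t=L(\sigma_t,k_t)$ with $k_t=\beta_te_1+o(1)$, and $m^{\mathrm s}_t=O(1)$. For $t=T$ we require $\sigma_T=+$ and $k_T=0$, so that $L^{\mathrm s}_T=I$.
2. $L^{\mathrm g}_t=I$ and $m^{\mathrm g}_t=O(1)$.
3. Each tracker plays the conditional mean of her target plus a public vector $b^i_t=O(1)$.

In a regular period, (3) gives

$$L^{\mathrm o}_t=I,\qquad L^{\mathrm f}_t=L^{\mathrm s}_t\Lambda^{\mathrm s}_t,\qquad L^{\mathrm r}_t=e_1\big(e_2'+2p\,e_1'L^{\mathrm s}_t\Lambda^{\mathrm s}_t\big).\tag{10}$$

All gains except the recorder's are then invertible.

**Lemma 2.** *Let $t<T$ and suppose that periods $t+1,\dots,T$ are regular. Let $J^i$ be player $i$'s expected reward from conforming in these periods, given her information at the end of period $t$. Let $z$ be her estimate and $\delta$ the bias at that point. Then*

$$J^{\mathrm s}=-2z(1)\big(A'k_{t+1}+\gamma C'e_1\big)'\delta+|L^{\mathrm s}_{t+1}A\delta|^2-M|C\delta|^2+O(1+|z|+|\delta|),\tag{11}$$

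*where $A=I-\Lambda^{\mathrm s}_{t+1}\Lambda^{\mathrm f}_{t+1}$ and $C=I-\Lambda^{\mathrm o}_{t+1}$. If $L^{\mathrm s}_t$ is invertible, then, with $\ell=\ell^{\sigma_{t+1}}_{t+1}$,*

$$J^{\mathrm g}=\big(1-\tfrac{\gamma^2}4+o(1)\big)|\delta|^2+\gamma\big[\beta_{t+1}\delta(1)^2-(\ell\,\delta(1)-\delta(2))^2\big]+O(1+|\delta|).\tag{12}$$

*If all future $m^{\mathrm s},m^{\mathrm g},b^i$ vanish, each $O(\cdot)$ term is the expectation of a function of the gain sequence alone.*

*Proof.* The expected reward at $t+1$ is the quadratic form (1) evaluated at the conditional means, plus a bounded covariance term that depends only on the gains. We compute the means from (3), using $\bar v_t=z+\delta$, omitting the index $t+1$, and ignoring $m^{\mathrm s},m^{\mathrm g},b^i$ for the moment.

For the signaler, the means of $a^{\mathrm s}-V$, $a^{\mathrm f}-V$ and $d$ are

$$(L^{\mathrm s}-I)z,\qquad (L^{\mathrm s}-I)z+L^{\mathrm s}A\delta,\qquad C\delta.$$

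The terms $|(L^{\mathrm s}-I)z|^2$ cancel in $R^{\mathrm s}$. Applying (9) to the cross term gives the leading part of (11).

For the gambler, the means of $a^{\mathrm g}-V$, $d$ and $c$ are

$$0,\qquad C\delta,\qquad p\,e_1'L^{\mathrm s}\Lambda^{\mathrm s}(I-\Lambda^{\mathrm f})\delta.$$

Since $D^{\mathrm s}_t=0$, we have $p\Lambda^{\mathrm s}=I+o(1)$, so the last mean is $\ell\,\delta(1)+o(1)|\delta|$. The identity $\ell(1-\ell)=\beta_{t+1}$ gives the leading part of (12).

The ignored vectors shift these means by $O(1)$, which accounts for the stated errors. In later periods the same calculation applies with zero bias, by (7), and with an estimate of expected norm at most $|z|+O(1)$. ∎

By (6), the leading part of (11) equals $\Psi_{\sigma_{t+1}}(z,\delta)+o(1)(|z(1)||\delta|+|\delta|^2)$, where

$$\Psi_\pm(z,\delta)=-2\beta_tz(1)\delta(1)+(\ell^\pm_{t+1})^2\delta(1)^2+\delta(2)^2-M|\delta|^2.\tag{13}$$

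**Lemma 3.** *For large $p$, every period of every linear $\varepsilon$-PBE is regular.*

*Proof.* We use backward induction. At time $T$, every type plays within $\sqrt\varepsilon$ of the conditional mean of her target. An affine function that is bounded is constant, so period $T$ is regular.

Suppose that all periods after $t$ are regular, and fix $a_{1:t-1}$. For the signaler and the gambler, an action $a$ of type $z$ enters the current expected reward only through $-|a-z|^2$.

*Step 1: the signaler's gain $L$ is invertible.* Write $\Pi=\Pi^{\mathrm s}_t$. In this step we multiply types and reports by $n$, divide rewards by $n^2$, and let $n\to\infty$ using (8). This removes $\varepsilon$, the intercept and the $O(\cdot)$ terms. Whatever the distribution of $\sigma_{t+1}$, the continuation reward then lies between $\Psi_-$ and $\Psi_+$, up to $o(1)$.

First let $z$ be a unit vector in the range of $\Pi$, and put $\alpha=1/M$. Conforming gives limiting bias zero, and reporting $(1-\alpha)z$ gives $-\alpha z$, both up to $o(1)$. Since $\Psi_\pm(z,-\alpha z)\ge-\alpha$, the profit from this report is, up to $o(1)$, at least

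$$|Lz-z|^2-|(1-\alpha)Lz-z|^2-\alpha\ \ge\ \alpha\big(|Lz|^2-2|Lz|-1\big).$$

The limiting profit cannot be positive. Hence $|Lz|\le3|z|$ on the range of $\Pi$.

Now suppose that $L'q=0$ for a unit vector $q$. Let $y$ be the Euclidean projection of $q$ on the range of $\Pi$, and put

$$x=y-q,\qquad u=\Pi q-y,\qquad\rho=|u|.$$

Then $|x|,|y|\le1$, the vector $u$ lies in the range of $\Pi$ and is orthogonal to $x$, and $Lq=Ly+Lu$.

By conforming, type $q$ incurs the cost $1+|Ly+Lu|^2$ and creates the bias $x+u$. By playing $Ly+q$, she incurs the cost $|Ly|^2$ and creates the bias $x$. The deviation therefore saves at least $1-18\rho$ in the current period. By (13),

$$\Psi_+(q,x+u)-\Psi_+(q,x)\le(2+2\beta_t)\rho-(M-1)\rho^2.$$

If $t+1<T$, a change of the next sign costs her at most

$$\Psi_+(q,x)-\Psi_-(q,x)\le\sqrt{1-4\beta_{t+1}}\le1-2\gamma.$$

If $t+1=T$, the sign cannot change. Up to $o(1)$, her total profit is thus at least

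$$2\gamma-21\rho+(M-1)\rho^2\ \ge\ 2\gamma-\frac{441}{4(M-1)}\ >\ \gamma.$$

This is a contradiction for large $p$.

*Step 2: the signaler's coefficients.* Let type $nz$ report $nz+\sqrt n\,y$. Apply (7) and (11), divide the profit by $2n^{3/2}$ and let $n\to\infty$. We obtain

$$-y'L'(L-I)z-\beta_tz(1)y(1)\le o(1)\,|z(1)|\,|y|\qquad\text{for all }y,z.$$

Taking $z=e_2$ gives $L'(L-I)e_2=0$. Taking $z=e_1$ then gives (9) with $k=\beta_te_1+o(1)$. Hence $L=L(\sigma_t,k)$ for some sign $\sigma_t$, and both $L$ and $L^{-1}$ are $O(1)$.

Next let type $0$ report a unit vector $y$. Her continuation reward is $O(1)$ with or without this deviation. Therefore $|m^{\mathrm s}_t|^2-|Ly+m^{\mathrm s}_t|^2\le O(1)$ for every such $y$, and $m^{\mathrm s}_t=O(1)$.

*Step 3: the gambler.* By Step 1, (12) applies. Let $L$ now be the gambler's gain, and suppose that $L'q=0$ with $|q|=1$. Let type $nq$ add $nq$ to her prescribed action, and scale as in Step 1. She saves $1$ in the current period. The bias is unchanged, and by (6) and (8) its squared norm is at most $T+o(1)$. By (12), a change of the next sign costs her at most $2\gamma T+o(1)<1$. This contradiction shows that $L$ is invertible.

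The deviations of Step 2 now give $L'(L-I)=0$, so $L=I$, and then $m^{\mathrm g}_t=O(1)$.

*Step 4: the trackers.* A tracker's future rewards are nonpositive. By always playing the conditional mean of her target, she loses only conditional variances, which are $O(1)$ in regular periods. Hence her prescribed action at time $t$ is within $O(1)$ of that mean for every type. The difference is affine in the type, so it is a public vector of size $O(1)$. ∎

### C. Counting the Covariance Matrices

**Lemma 4.** *For large $p$, in every linear $\varepsilon$-PBE and for every $t\le T-2$, both values of $\sigma_{t+1}$ have positive probability given any public history $a_{1:t-1}$.*

*Proof.* Suppose that $\sigma_{t+1}=\sigma$ almost surely given $a_{1:t-1}$. By (3), the law of $a_t$ is equivalent to Lebesgue measure on $\prod_j(m^j_t+\operatorname{range}L^j_t)$. The same holds for the other players' actions under the belief of any type of the gambler. By Fubini's theorem, the gambler has an action $a^*$ after which $\sigma_{t+1}=\sigma$ almost surely, whatever her type.

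Put $y=(1,\ell^\sigma_{t+1})'$ and consider the type $a^*-m^{\mathrm g}_t-ny$. By conforming, she obtains a continuation reward of size $O(1)$. By playing $a^*$, she pays an extra $n^2|y|^2+O(n)$ and creates the bias $n(y+o(1))$. By (12), her profit is

$$n^2\Big(\gamma\beta_{t+1}-\tfrac{\gamma^2}4|y|^2+o(1)\Big)+O(n).$$

Since $\beta_{t+1}\ge\gamma$ and $|y|^2\le2$, this tends to infinity with $n$, a contradiction. ∎

*Proof of Theorem 1(a).* The sign $\sigma_1$ is deterministic. By Lemma 4, every word $(\sigma_2,\dots,\sigma_{T-1})$ has positive probability. By Lemma 3 and (5), for $i\ne\mathrm r$,

$$\operatorname{Cov}(V\mid h^i_{t+1})^{-1}=(p+5t+1)I-D^{\mathrm r}_t.\tag{14}$$

It remains to show that $D^{\mathrm r}_t$ determines $\sigma_1,\dots,\sigma_t$ for $1\le t\le T-1$.

By (10), the recorder's gain has rank one. Formula (2) then becomes

$$D^{\mathrm r}_t=\frac{\zeta_t\zeta_t'}{\eta_t},\qquad \eta_t=\zeta_t'(I+D^{\mathrm r}_{t-1})^{-1}\zeta_t,$$

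where $\zeta_t$ is a unit vector orthogonal to a vector of the form $(2\ell^{\sigma_t}_t,1)'+o(1)$. Let $\theta_t$ be the squared sine of the angle between $\zeta_{t-1}$ and $\zeta_t$. Then

$$\eta_1=1,\qquad \eta_t=\frac{\eta_{t-1}+\theta_t}{1+\eta_{t-1}}.\tag{15}$$

Consider first the limiting recursion, in which the $o(1)$ terms are zero. Since $\ell^-_t\in[0,0.02]$ and $\ell^+_t\in[0.98,1]$, we have $\theta_t<0.01$ when $\sigma_t=\sigma_{t-1}$, and $0.7<\theta_t<1$ otherwise. Moreover $0<\eta_{t-1}\le1$, so

$$\theta_t<\eta_t\le(1+\theta_t)/2.$$

The kernel of $D^{\mathrm r}_t$ identifies $\sigma_t$, and its trace identifies $\eta_t$. We have $\eta_t<0.51$ if the sign was repeated and $\eta_t>0.7$ if it changed. This identifies $\sigma_{t-1}$, and hence $\theta_t$. The map in (15) is injective because $\theta_t<1$, so we recover $\eta_{t-1}$ and can continue backward.

The finitely many limiting matrices of different words of length $t$ are therefore distinct. By continuity, the actual matrix is within $o(1)$ of the limiting matrix of its word. For large $p$, the $2^{t-1}$ words with the given $\sigma_1$ thus place $D^{\mathrm r}_t$ in disjoint sets. Equation (14) completes the proof. ∎

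### D. Structured PBE

*Proof of Theorem 1(b).* Suppose that a structured linear PBE exists, and fix a public history at the start of period $t=T-2$. The gains at $T-1$ are then functions of $\bar v_t$, and $L^{\mathrm s}_T=I$.

The forecaster plays the conditional mean of her target at time $T$. Her resulting loss depends only on the gains before $T$, so her action at $T-1$ does not affect it. She therefore plays the conditional mean at $T-1$ as well.

Her loss over the last two periods is thus a bounded function $\psi(\bar v_t)$. By (3), her conditional covariance of $\hat V^{\mathrm s}$ in each of these periods is $p^{-2}(I+o(1))$. Hence

$$p^2\psi=\big(\ell^{\sigma_{T-1}}_{T-1}\big)^2+3+o(1).$$

By Lemma 4, $\psi$ is not almost everywhere constant.

At time $t$, let her type be $z$ and let her add $u$ to her prescribed action. By (7), she believes that $\bar v_t$ is Gaussian with mean $z+Fu$, where $F=P_t^{-1}K^{\mathrm f}_t(L^{\mathrm f}_t)^{-1}$ is invertible. Its covariance does not depend on $z$ or $u$, and it is nonsingular because the observer's gain is $I$. Let $\tilde\psi$ be the convolution of $\psi$ with the centered Gaussian of this covariance. She minimizes

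$$|b^{\mathrm f}_t+u|^2+\tilde\psi(z+Fu).$$

Optimality of $u=0$ gives $F'\nabla\tilde\psi(z)=-2b^{\mathrm f}_t$ for all $z$. So $\tilde\psi$ is affine and bounded, hence constant. Gaussian convolution is injective on bounded functions, up to null sets. Thus $\psi$ is almost everywhere constant, a contradiction. ∎

## V. Constructing a Linear PBE

We now prove Theorem 1(c). All $m^{\mathrm s},m^{\mathrm g},b^i$ will be zero and $L^{\mathrm g}_t=I$. We set $\sigma_1=\sigma_T=+$ and $k_T=0$. It remains to choose the other signs and the vectors $k_t$.

### A. Forward and Backward Recursions

For each word $\omega=(\sigma_1,\dots,\sigma_t)$ with $t\le T-1$, choose $k_\omega$ in the closed ball of radius $\gamma/2$ around $\beta_te_1$. At $\omega$, give the signaler the gain $L(\sigma_t,k_\omega)$ and the trackers the gains (10).

Going forward, (2) determines all precision matrices along each word. They depend continuously on the family $(k_\omega)$, because the recorder's gain always has rank one and all other gains are invertible.

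Going backward, define

$$\tilde k_\omega=K^{\mathrm s}_tP_t^{-1}\big(A'\bar k_\omega+\gamma C'e_1\big).\tag{16}$$

Here $A$ and $C$ are as in Lemma 2, and $\bar k_\omega$ is the average of $\tilde k$ over the two extensions of $\omega$, or zero if $t=T-1$.

By (6), the matrices $K^{\mathrm s}_tP_t^{-1}$, $A$ and $C$ are all $I+o(1)$. Hence $\tilde k_\omega=\beta_te_1+o(1)$. For large $p$, the map $(k_\omega)\mapsto(\tilde k_\omega)$ sends the product of balls continuously into itself. Brouwer's theorem gives a fixed point, which we use from now on.

### B. A Public Coin

For $t\le T-2$, invert the gains of $\mathrm o,\mathrm s,\mathrm f$ to read their reports $y^{\mathrm o},y^{\mathrm s},y^{\mathrm f}$ from $a_t$. Set

$$\sigma_{t+1}=\operatorname{sign}\Big[\big(y^{\mathrm o}(1)-y^{\mathrm s}(1)\big)\big(y^{\mathrm s}(1)-y^{\mathrm f}(1)\big)\big(y^{\mathrm f}(1)-y^{\mathrm o}(1)\big)\Big],$$

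with $\operatorname{sign}0=+$.

Fix any player $i$, any history $h^i_t$ and any action of hers. At least two of $\mathrm o,\mathrm s,\mathrm f$ differ from $i$. They have $D_{t-1}=0$, and hence the same $K$, $\Lambda$ and $\Omega$. By (3), exchanging their reports preserves the joint law of $V$ and all reports.

By (2) and (4), this exchange leaves $\bar v_t$ and $z^i_t$ unchanged. It reverses $\sigma_{t+1}$ almost surely. Thus, under her belief, $\sigma_{t+1}$ is a fair coin independent of $(\bar v_t,z^i_t)$. In particular, no unilateral deviation changes the law of the future gains.

### C. Sequential Rationality

A tracker's expected loss in each period is at least the conditional variance of her target. This variance is a function of the gains, whose law she cannot change. Her prescribed strategy attains the bound in every period, so it is optimal.

For the other two players, backward induction reduces the check to one-period deviations. Such deviations are unprofitable at time $T$. For $t<T$, let type $z$ report $z+y$, so that $\delta=P_t^{-1}K^i_ty$. By the last statement of Lemma 2, the expectations of the $O(\cdot)$ terms do not depend on $y$.

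By (9), the signaler's current reward changes by

$$2z(1)k_\omega'y-|L^{\mathrm s}_ty|^2.$$

By (11), (16) and the independence of the coin, her continuation reward changes by

$$-2z(1)k_\omega'y+\mathbb E|L^{\mathrm s}_{t+1}A\delta|^2-M|C\delta|^2.$$

The linear terms cancel. The remainder is nonpositive because $\|L^{\mathrm s}_{t+1}\|\le1+o(1)$ and $M>2$.

By (12), the gambler's total reward changes by

$$-\big(\tfrac{\gamma^2}4+o(1)\big)|y|^2+\gamma\Big[\beta_{t+1}y(1)^2-\mathbb E\big(\ell^{\sigma_{t+1}}_{t+1}y(1)-y(2)\big)^2\Big].$$

If $t+1=T$, the bracket is nonpositive because $\beta_T=0$. Otherwise the coin is fair, and the expectation is at least $(\frac14-\beta_{t+1})y(1)^2\ge\beta_{t+1}y(1)^2$. In both cases the deviation is unprofitable.

The profile is therefore a linear PBE. Its coefficients at time $t$ depend on $\bar v_{t-1}$, on $\sigma_t$, and on the earlier signs, which can be read from the past gains. The covariance at time $t$ is a function of $(\sigma_2,\dots,\sigma_{t-1})$. By part (a), it takes exactly $2^{t-2}$ values. This completes the proof of Theorem 1. ∎

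## VI. Conclusion

We showed that action-dependent covariance matrices can be unavoidable in linear equilibria of LQG games with dependent types. Five players and a two-dimensional state suffice to force exponentially many of them. In the same games, linear equilibria exist but none is a function of the public summary of [6]. A complete method for finding linear PBE must therefore use a richer public state.

The games depend on the horizon, and their rewards are specially chosen. The lower bound counts distinct matrices, and it does not say how far apart they are or how likely each one is. It does not cover nonlinear equilibria, or other beliefs after actions outside the range of a singular gain. We leave open whether the bound can hold for one game at all horizons, or on an open set of games.
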